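\documentclass[a4paper,12pt,leqno]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\SC}{\mathrm{SC}}

\title{Witnesses of Strong Consistency: A Dichotomy for Locally Finite Type Spaces on the Finite--Cofinite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a finite type space, a common prior with full support witnesses the absence of acceptable bets. \citet{HP2025} extend this property to infinite spaces, under the name strong consistency, and show that it cannot be read off the set of common priors. We ask whether anything else can witness it. We work in their finitely additive model, with finitely many players, a countable state space carrying the finite--cofinite field, and finite information cells.

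There are three results. (1) Beliefs are strongly consistent if and only if they come from an improper common prior with full support that satisfies a $\sigma$-finiteness condition on infinite chains of states. (2) If the knowledge structure does not branch like a binary tree, strong consistency is a Borel property of beliefs and has explicit witnesses. If it branches, strong consistency is complete coanalytic. It is then not equivalent to the existence of any point of a Polish space, such as a prior or a sequence of priors, that stands in a Borel relation to the beliefs. (3) The second case occurs already with two players, cells of at most three states, and beliefs that all have the same unique common prior.

\bigskip

\textit{Keywords:} Type space, Common prior, Improper prior, Strong consistency, Acceptable bet, Coanalytic set
\end{abstract}

\section{Introduction}

A no-betting theorem usually offers evidence on both sides. If beliefs are inconsistent, one can exhibit a bet. If they are consistent, one can exhibit a prior. This is so for agreeable bets and common priors in finite spaces \citep{Samet1998}, in compact spaces \citep{Feinberg2000,Heifetz2006}, and with finitely additive beliefs \citep{HP2022}. In finite spaces it is also so for common priors with full support and \emph{acceptable} bets, from which no type expects to lose and some type expects to gain \citep{Morris1994}.

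\citet{HP2025} carry the last equivalence over to infinite type spaces, both for probability measures and for probability charges. Their epistemic condition, \emph{strong consistency of beliefs}, places each type in the weak* closure of a certain cone. It does not assert that any prior exists. Indeed, they give type spaces with the same common priors of which one is strongly consistent and another is not, and they suggest that no elegant definition in terms of distributions is available.

Those examples exclude one kind of witness and leave many others open. Strong consistency might be witnessed by an improper prior, by a lexicographic sequence of priors, by a sequence of almost common priors, or by some object that has not yet been proposed. This paper asks: \emph{does strong consistency have a witness of any kind?}

We allow a witness to be any point of a Polish space, and the test that it must pass to be any Borel condition on it and on the beliefs. The type spaces are those of the charge model in which there are finitely many players, the state space is countable, the events are the finite and cofinite sets, and every information cell is finite. The three charge examples of \citet{HP2025} belong to this class. In all three the states are arranged along a line.

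Our first result (Theorem~\ref{thm:criterion}) determines which of these spaces are strongly consistent. A \emph{chain} is an infinite sequence of distinct states, each of which some player considers possible at the preceding one. A \emph{funnel} is a sequence of sets that recede to infinity, each of which is mutually certain at all its states except for a part of bounded prior mass. Beliefs are strongly consistent exactly when they have an improper common prior with full support under which countably many funnels capture all chains.

Our second and main result (Theorem~\ref{thm:dichotomy}) answers the question for every knowledge structure in the class. Say that a structure \emph{branches} if some connected set of states contains two connected parts that all players can tell apart, each part contains two such parts again, and so on forever. If the structure does not branch, an improper prior and a sequence of funnels serve as a witness. If it branches, the strongly consistent beliefs form a complete coanalytic set, and there is no notion of witness at all. In that case, with two players, the weak* closure of the cone cannot be replaced by limits of sequences, even when these are iterated a fixed countable number of times (Corollary~\ref{cor:closure}).

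Our third result (Example~\ref{ex:tree}) is that little is needed for this to happen. It suffices to replace the line in the examples of \citet{Feinberg2000} and \citet{HP2025} by a binary tree. Ben's beliefs are uniform, Anne's are $(\frac12,\frac12)$ or $(\frac23,\frac13)$ on each two-state cell, and the unique common prior is always the same.

The negative result also holds for continuous bets on compact spaces with countably additive beliefs (Remark~\ref{rem:compact}). It disappears if all bounded bets are allowed, because strong consistency is then a $G_\delta$ property on every structure in our class (Remark~\ref{rem:measure}). Thus the duality theorem of Hellman and Pint\'er has the same form in their two models, but the existence of witnesses depends on the choice of events.

The closest earlier work on type spaces, besides \citet{HP2025}, concerns agreeable bets on countable spaces with countably additive beliefs. \citet{Hellman2014} introduces improper common priors into this problem and shows that their existence does not decide whether there is a bounded agreeable bet. \citet{LehrerSamet2014} match three levels of belief consistency with three no-trade conditions; their term ``strong consistency'' has a different meaning from the one used here.

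Two of our methods come from analysis. Theorem~\ref{thm:criterion} is a network counterpart of the fact that a closed subset of $\R^d$ is removable for the divergence of continuous vector fields exactly when its $(d-1)$-dimensional Hausdorff measure is $\sigma$-finite \citep{Ponce2013}. Its key step adapts the idea that a set which is not $\sigma$-finite for one gauge has positive measure for a smaller gauge \citep{Besicovitch1956,Rogers1962,SionSjerve1962}. The use of coanalytic completeness to rule out a characterisation follows the theorem of Kaufman and Solovay on sets of uniqueness for trigonometric series (see \citealp{KechrisLouveau1987}).

\subsection{Outline of the Paper}

Section~\ref{sec:main} sets up the model and proves the criterion and the dichotomy. Section~\ref{sec:examples} applies them to a line, a grid and a tree, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:notions} states the classical results that we use. Appendices~\ref{app:cuts} and~\ref{app:branching} prove three technical lemmas.

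\section{Main results}\label{sec:main}

Throughout, $N=\{1,\ldots,|N|\}$ is a finite set of at least two players and $\Omega=\{\omega_1,\omega_2,\ldots\}$ is a countably infinite state space. We write $F_n=\{\omega_1,\ldots,\omega_n\}$, and $\A$ is the field of finite and cofinite subsets of $\Omega$.

\begin{definition}\label{def:structure}
A \emph{knowledge structure} assigns to each player $i$ a partition $\mathcal{P}_i$ of $\Omega$ into finite sets, called cells. The cell of player $i$ that contains $\omega$ is $P_i(\omega)$. A \emph{type} is a pair $(i,P)$ with $P\in\mathcal{P}_i$. A \emph{belief profile} $t$ assigns to each type a probability distribution $t_{i,P}$ on $P$. The set of belief profiles is the compact metrisable space
\begin{equation*}
\B=\prod_{(i,P)}\Delta(P).
\end{equation*}
\end{definition}

Let $\mathcal{M}_i$ be the field generated by $\mathcal{P}_i$, and put $t_i(\omega,\cdot)=t_{i,P_i(\omega)}$. Together with $\A$, these form a type space in the charge model of \citet[Supplement]{HP2025}. Payoffs in that model are uniform limits of $\A$-simple functions. For our field, these are the functions $h$ for which $\lim_n h(\omega_n)$ exists in $\R$.

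\begin{definition}\label{def:bet}
A \emph{bet} is a family $f=(f_i)_{i\in N}$ of such functions with $\sum_i f_i=0$. It is \emph{acceptable} if $\sum_{\omega\in P}t_{i,P}(\omega)f_i(\omega)\geq 0$ for every type $(i,P)$, with strict inequality for at least one type. The profile $t$ is \emph{strongly consistent} if it admits no acceptable bet. The set of strongly consistent profiles is $\SC\subseteq\B$.
\end{definition}

Hellman and Pint\'er define strong consistency through cones of priors, and their duality theorem identifies it with the property above. We take the behavioural form as the definition.

The payoffs of an acceptable bet tend to zero. Indeed, if $\lim_n f_i(\omega_n)<0$, then $f_i$ is negative on all but finitely many cells of player $i$. Hence all the limits are non-negative, and they sum to zero.

\begin{definition}\label{def:prior}
An \emph{improper common prior with full support} for $t$ is a function $\mu\colon\Omega\to[0,\infty)$ such that, for every type $(i,P)$,
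\begin{equation*}
\mu(P)>0\quad\text{and}\quad\mu(\omega)=\mu(P)\,t_{i,P}(\omega)\ \text{ for all }\omega\in P.
\end{equation*}
Here $\mu(E)=\sum_{\omega\in E}\mu(\omega)$, and $\mu(\Omega)$ may be finite or infinite. We write $\Omega_\mu=\{\omega\colon\mu(\omega)>0\}$.
\end{definition}

The first lemma is the finite duality of \citet{Morris1994}, applied to one finite set of states at a time.

\begin{lemma}\label{lem:prior}
Every strongly consistent profile has an improper common prior with full support.
\end{lemma}

\begin{proof}
Consider the bets that vanish outside $F_n$, and their expected payoffs to the finitely many types whose cells meet $F_n$. These payoff vectors form a linear subspace that contains no non-zero non-negative vector. By Stiemke's lemma, some strictly positive vector $\lambda^n$ is orthogonal to it. Apply this to a unit transfer between two players at a single state. It follows that, for each $\omega\in F_n$,
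\begin{equation}\label{eq:balance}
\lambda^n_{i,P_i(\omega)}\,t_{i,P_i(\omega)}(\omega)\quad\text{does not depend on } i.
\end{equation}

Call two types linked if some state has positive probability under both. Choose a representative in each class of the equivalence relation that this generates. By \eqref{eq:balance}, the ratio of the weights $\lambda^n$ of two linked types is the same for all large $n$. Hence the ratio of the weight of any type $(i,P)$ to that of its representative is eventually equal to a constant $\lambda_{i,P}>0$.

Again by \eqref{eq:balance}, the types $(i,P_i(\omega))$, $i\in N$, either all give $\omega$ probability zero, or all give it positive probability and lie in one class. In both cases $\mu(\omega)=\lambda_{i,P_i(\omega)}t_{i,P_i(\omega)}(\omega)$ does not depend on $i$. This $\mu$ satisfies Definition~\ref{def:prior}, with $\mu(P)=\lambda_{i,P}$.
\end{proof}

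The converse fails, because a loss can be passed from type to type forever. To describe when this is possible we regard $\Omega$ as a graph. Two distinct states are \emph{adjacent} if some cell contains both, so every state has finitely many neighbours. A set of states is \emph{connected} if it is non-empty and induces a connected subgraph. Two sets are \emph{apart} if no cell meets both.

\begin{definition}\label{def:funnel}
Let $\mu$ be an improper common prior with full support.
\begin{itemize}
\item A \emph{chain} is a sequence $\gamma=(\gamma_0,\gamma_1,\ldots)$ of distinct states of $\Omega_\mu$ in which consecutive states are adjacent.
\item The \emph{boundary} $\partial U$ of an arbitrary set $U\subseteq\Omega_\mu$ consists of the states of $U$ that have a neighbour in $\Omega_\mu\setminus U$.
\item A \emph{funnel} is a sequence $(U_n)$ of subsets of $\Omega_\mu$ such that every state lies in only finitely many $U_n$ and $\sup_n\mu(\partial U_n)<\infty$. It \emph{captures} a chain if the chain visits each $U_n$ infinitely often.
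\item A family of chains is \emph{$\sigma$-finite} if there are countably many funnels such that each member of the family is captured by one of them.
\item A Borel probability measure $\pi$ on the chains is \emph{diffuse} if, for each $\varepsilon>0$, only finitely many $\omega\in\Omega_\mu$ satisfy $\pi(\omega\in\gamma)\geq\varepsilon\mu(\omega)$.
\end{itemize}
\end{definition}

In words, $\partial U$ is the part of $U$ where some player is not certain of $U$. Under a diffuse measure, the probability that the chain visits a distant state is small compared with the prior mass of that state.

Two observations will be used repeatedly. First, whether a funnel captures a chain depends only on the tail of the chain. Second, if $L\subseteq\Omega_\mu$ and $\mu(L)<\infty$, then $(L\setminus F_n)$ is a funnel, so
\begin{equation}\label{eq:light}
\text{the chains that visit $L$ infinitely often form a $\sigma$-finite family.}
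\end{equation}

\begin{theorem}\label{thm:criterion}
Fix a knowledge structure as in Definition~\ref{def:structure}. If $\mu$ is an improper common prior with full support for $t$, then the following are equivalent:
\begin{enumerate}[\upshape(a)]
\item There is an acceptable bet.
\item There is a diffuse probability measure on the chains.
\item The family of all chains is not $\sigma$-finite.
\end{enumerate}
Consequently, a profile is strongly consistent if and only if it has an improper common prior with full support under which the family of all chains is $\sigma$-finite.
\end{theorem}

\begin{proof}
(a) implies (b): Let $f$ be acceptable, and let $(j,Q)$ be a type with $a=\sum_{\omega\in Q}\mu(\omega)f_j(\omega)>0$. Put
\begin{equation*}
A=Q\cap\Omega_\mu,\qquad c(\omega)=\mu(\omega)\sum_{i\in N}|f_i(\omega)|.
\end{equation*}
Suppose that a finite set $C\subseteq\Omega_\mu$ meets every chain that starts in $A$. Let $S$ be the union of the components of $\Omega_\mu\setminus C$ that meet $A$. By K\"onig's lemma $S$ is finite. Let $\mathcal{T}$ be the finite set consisting of $(j,Q)$ and of all types whose cells meet $S$. No type expects a loss, so
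\begin{equation*}
a\leq\sum_{(i,P)\in\mathcal{T}}\ \sum_{\omega\in P}\mu(\omega)f_i(\omega)
=\sum_{\omega\in\Omega_\mu}\mu(\omega)\sum_{i\colon (i,P_i(\omega))\in\mathcal{T}}f_i(\omega).
\end{equation*}
For $\omega\in S$ the inner sum runs over all players and vanishes. Any other $\omega\in\Omega_\mu$ with a non-empty inner sum lies in $A$ or is adjacent to $S$, and therefore lies in $C$. Hence $a\leq c(C)$. Lemma~\ref{lem:flow} now gives a probability measure $\pi$ with $\pi(\omega\in\gamma)\leq c(\omega)/a$. It is diffuse because the payoffs tend to zero.

\medskip

(b) implies (a): Given a chain $\gamma$, let $i_0=1$. For $r\geq1$, let $i_r$ be the first player who has $\gamma_{r-1}$ and $\gamma_r$ in one cell. Define
\begin{equation*}
g_i^\gamma(\gamma_r)=\mathbf{1}\{i=i_r\}-\mathbf{1}\{i=i_{r+1}\},\qquad r\geq0,
\end{equation*}
and let $g_i^\gamma=0$ off the chain. Then $\sum_i g_i^\gamma=0$. Fix a type $(i,P)$. If $r\geq1$ and $i_r=i$, then $\gamma_r\in P$ if and only if $\gamma_{r-1}\in P$. The corresponding terms cancel, and
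\begin{equation*}
\sum_{\omega\in P}g_i^\gamma(\omega)=\mathbf{1}\{i=1,\ \gamma_0\in P\}.
\end{equation*}
For a diffuse $\pi$, put $f_i(\omega)=\mu(\omega)^{-1}\int g_i^\gamma(\omega)\,d\pi(\gamma)$ on $\Omega_\mu$, and $f_i=0$ elsewhere. Since $|f_i(\omega)|\leq\pi(\omega\in\gamma)/\mu(\omega)$ on $\Omega_\mu$, the payoffs tend to zero and $f$ is a bet. Type $(1,P)$ expects $\pi(\gamma_0\in P)/\mu(P)$, which is positive for some $P$. The types of the other players expect zero.

\medskip

(b) implies (c): Let $\pi$ be diffuse, let $(U_n)$ be a funnel, and let $o\in\Omega_\mu$. For large $n$ we have $o\notin U_n$, so a chain that starts at $o$ and visits $U_n$ meets $\partial U_n$. Such chains have probability at most
\begin{equation*}
\sum_{\omega\in\partial U_n}\pi(\omega\in\gamma)\leq\mu(\partial U_n)\sup_{\omega\in U_n}\frac{\pi(\omega\in\gamma)}{\mu(\omega)},
\end{equation*}
which tends to zero. There are countably many starting states, so the chains captured by one funnel form a $\pi$-null set. Countably many funnels therefore cannot capture all chains.

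\medskip

(c) implies (b): For some $o\in\Omega_\mu$, the chains that start at $o$ do not form a $\sigma$-finite family. Apply Lemma~\ref{lem:gauge}, and then Lemma~\ref{lem:flow} with $A=\{o\}$.

\medskip

The last assertion follows from the equivalence and Lemma~\ref{lem:prior}.
\end{proof}

Theorem~\ref{thm:criterion} appears to supply a witness: a prior and a list of funnels. To check it, however, one must examine all chains, and there may be a continuum of them. The question is whether some other object avoids a search of this kind.

\begin{definition}\label{def:witness}
Strong consistency \emph{has witnesses} on a knowledge structure if there are a Polish space $X$ and a Borel set $R\subseteq\B\times X$ such that
\begin{equation*}
t\in\SC\quad\Longleftrightarrow\quad (t,x)\in R\ \text{ for some }x\in X.
\end{equation*}
\end{definition}

This says that $\SC$ is analytic, and it asks very little. The point $x$ may be a probability charge, a weak* closed set of them, an improper prior, or any countable array of such objects. The test $R$ may involve equations, inequalities, series, limits and quantifiers over countable sets. Both $X$ and $R$ may be designed for the knowledge structure at hand.

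\begin{definition}\label{def:branch}
A knowledge structure \emph{branches} if there are connected sets $D_s\subseteq\Omega$, indexed by the finite binary strings $s$, such that $D_{s0}$ and $D_{s1}$ are contained in $D_s$ and are apart, for every $s$.
\end{definition}

\begin{theorem}\label{thm:dichotomy}
Fix a knowledge structure as in Definition~\ref{def:structure}.
\begin{enumerate}[\upshape(1)]
\item If it does not branch, then $\SC$ is Borel. Strong consistency has witnesses, each consisting of an improper common prior and a sequence of funnels.
\item If it branches, then $\SC$ is complete coanalytic. Strong consistency does not have witnesses.
\end{enumerate}
\end{theorem}

\begin{proof}
The pairs $(t,f)$ such that $f$ is an acceptable bet for $t$ form a Borel subset of $\B\times(\R^\Omega)^N$. Hence $\SC$ is always coanalytic.

\medskip

\emph{Part (1).} Let $X=[0,\infty)^\Omega\times(2^\Omega)^{\N\times\N}$, with points $x=(\mu,(U_{k,n}))$. Let $Z$ be the set of pairs $(t,x)$ such that $\mu$ is an improper common prior with full support for $t$ and $(U_{k,n})_n$ is a funnel for every $k$. This set is Borel. For $(t,x)\in Z$ put
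\begin{equation*}
C_m=(F_m\cap\Omega_\mu)\cup\bigcup_{k,n\leq m}\partial U_{k,n}.
\end{equation*}
These sets increase with $m$, and each has finite mass.

A \emph{thread} is a decreasing sequence $(H_m)$ in which $H_m$ is a component of $\Omega_\mu\setminus C_m$. If $m\geq k,n$, then $H_m$ is connected and avoids $\partial U_{k,n}$, so it is either contained in $U_{k,n}$ or disjoint from it. Call the thread \emph{captured} if there is a $k$ such that $H_m\subseteq U_{k,n}$ for all $n$ and all $m\geq k,n$. Define
\begin{equation*}
R=\{(t,x)\in Z\colon\text{every thread is captured}\}.
\end{equation*}

We first show that the projection of $R$ is $\SC$. Let $(t,x)\in R$. By \eqref{eq:light}, the chains that visit some $C_m$ infinitely often form a $\sigma$-finite family. Any other chain has, for each $m$, a tail in a component $H_m$ of $\Omega_\mu\setminus C_m$. These components form a thread. The thread is captured, so one of the funnels in $x$ captures the chain. By Theorem~\ref{thm:criterion}, $t\in\SC$.

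Conversely, let $t\in\SC$. By Theorem~\ref{thm:criterion} there is an $x$ with $(t,x)\in Z$ whose funnels capture all chains. Given a thread, choose $h_m\in H_m$ and join $h_m$ to $h_{m+1}$ by a path in $H_m$. The union of these paths is connected, and it is infinite because $H_m\cap F_m=\emptyset$. By K\"onig's lemma it contains a chain, and this chain has a tail in every $H_m$. If funnel $k$ captures the chain, then every $H_m$ meets every $U_{k,n}$, so the thread is captured. Thus $(t,x)\in R$.

Next we show that each $(t,x)\in Z$ has only countably many threads. Suppose not. There are countably many pairs $(m,H)$ in which $H$ is a component of $\Omega_\mu\setminus C_m$. Call such a pair \emph{rich} if uncountably many threads have $H_m=H$. Some pair is rich. Moreover, for every rich $(m,H)$ there are $l>m$ and distinct rich pairs $(l,H')$ and $(l,H'')$ with $H',H''\subseteq H$. Otherwise all but at most one of the threads through $(m,H)$ would pass through a pair that is not rich, and there would be only countably many of them. Distinct components of one set are apart. Iterating this step therefore shows that the knowledge structure branches, contrary to assumption.

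Finally, consider the triples $(t,x,(H_m))$ in which $(t,x)\in Z$ and $(H_m)$ is a thread that is not captured. They form a Borel subset of $Z\times(2^\Omega)^\N$, since all the quantifiers involved range over countable sets. Its sections over $Z$ are countable. By the Lusin--Novikov theorem its projection $Z\setminus R$ is Borel. Hence $R$ is Borel and $\SC$ is analytic. By Suslin's theorem $\SC$ is Borel.

\medskip

\emph{Part (2).} Take the finite blocks $Q_s$, the sets $W_s$ and the states $x_s,y_s$ of Lemma~\ref{lem:blocks}. For a compact set $K\subseteq\{0,1\}^\N$, put
\begin{equation*}
W^K=\bigcup_{s\colon[s]\cap K\neq\emptyset}Q_s,\qquad
\mu_K(\omega_n)=\begin{cases}1&\text{if }\omega_n\in W^K,\\ 2^{-n}&\text{otherwise.}\end{cases}
\end{equation*}
Let $t^K$ be the profile obtained by conditioning $\mu_K$ on the cells. The map $K\mapsto t^K$ is continuous, because each coordinate depends only on which of finitely many cylinders $K$ meets. By Hurewicz's theorem it suffices to prove that
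\begin{equation*}
t^K\in\SC\quad\Longleftrightarrow\quad K\text{ is countable}.
\end{equation*}

Suppose that $K$ is uncountable, and let $\rho$ be a non-atomic probability measure on $K$. For each string $s$ and each $j\in\{0,1\}$, fix a path in $Q_s$ from $x_s$ to $y_{sj}$. For $z\in K$, concatenate the paths from $x_{z|n}$ to $y_{z|(n+1)}$, $n\geq0$. The result is a chain that depends continuously on $z$. Let $\pi$ be its distribution under $\rho$. The chain stays in $W^K$, where $\mu_K=1$, and it visits a state of $Q_s$ with probability at most $\rho([s])$. Since $\max_{|s|=n}\rho([s])\to0$ and the blocks are finite, $\pi$ is diffuse. By Theorem~\ref{thm:criterion}, $t^K\notin\SC$.

Suppose that $K$ is countable. The set $L=\Omega\setminus W^K$ has mass at most $1$. For $z\in K$ and $n\geq1$, let $U^z_n$ consist of the states of $W^K\cap W_{z|n}$ and all their neighbours. By Lemma~\ref{lem:blocks},
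\begin{equation*}
\partial U^z_n\subseteq L\cup\{y_{z|n}\},
\end{equation*}
so $\mu_K(\partial U^z_n)\leq2$. The sets $W_{z|n}$ decrease to the empty set and each state has finitely many neighbours. Hence $(U^z_n)_n$ is a funnel.

By \eqref{eq:light}, it remains to show that these countably many funnels capture every chain $\gamma$ that lies in $W^K$. For non-empty $s$, every step of $\gamma$ into or out of $W_s$ involves the state $y_s$, which $\gamma$ visits at most once. So $\gamma$ is eventually inside $W_s$ or eventually outside it. Since $W_s=Q_s\cup W_{s0}\cup W_{s1}$ with $Q_s$ finite, induction gives $z\in\{0,1\}^\N$ such that $\gamma$ has a tail in every $W_{z|n}$. Then $W^K$ meets every $W_{z|n}$, so $K$ meets every $[z|n]$, and $z\in K$. The funnel $(U^z_n)_n$ captures $\gamma$. By Theorem~\ref{thm:criterion}, $t^K\in\SC$.
\end{proof}

The theorem has a consequence for the original definition of strong consistency. Suppose that there are two players. For a type $\tau=(i,P)$, let $\Lambda_\tau(t)$ be the convex cone of charges generated by the beliefs of the other player and by the negatives of the beliefs of the other types of player $i$. By the separation theorem, as in \citet{HP2025}, $t$ is strongly consistent if and only if $t_\tau$ lies in the weak* closure of $\Lambda_\tau(t)$ for every $\tau$.

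One might hope to reach $t_\tau$ by sequences. Put $\Lambda^0_\tau(t)=\Lambda_\tau(t)$. Let $\Lambda^{\alpha+1}_\tau(t)$ be the set of limits of weak* convergent sequences in $\Lambda^\alpha_\tau(t)$, and take unions at limit ordinals.

\begin{corollary}\label{cor:closure}
If a two-player knowledge structure branches, then for every countable ordinal $\alpha$ there are a strongly consistent profile $t$ and a type $\tau$ with $t_\tau\notin\Lambda^\alpha_\tau(t)$.
\end{corollary}

\begin{proof}
The bounded charges on $\A$ form a separable Banach space, namely $\ell^1(\Omega\cup\{\infty\})$. A sequence converges weak* to $\varphi$ if and only if it is bounded in norm and converges to $\varphi$ on each of the countably many events. This is a Borel condition. By induction on $\alpha$, the set $\{(t,\varphi)\colon\varphi\in\Lambda^\alpha_\tau(t)\}$ is analytic. Hence the profiles with $t_\tau\in\Lambda_\tau^\alpha(t)$ for all $\tau$ form an analytic subset of $\SC$. By Theorem~\ref{thm:dichotomy} it is a proper subset.
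\end{proof}

\begin{remark}\label{rem:compact}
Add to $\Omega$ a point $\infty$ at which every player is certain of $\infty$, and give $\Omega\cup\{\infty\}$ the topology of the one-point compactification. The result is a compact metrisable type space with countably additive beliefs. The beliefs depend continuously on the state, because the cells are finite. Its continuous acceptable bets vanish at $\infty$, and they are exactly the extensions of the acceptable bets of Definition~\ref{def:bet}. Both theorems therefore hold for continuous bets on these spaces.
\end{remark}

\begin{remark}\label{rem:measure}
Suppose instead that all subsets of $\Omega$ are events, so that all bounded payoffs are allowed. Fix a type $\tau$ and an integer $k\geq1$. Consider the pairs $(t,f)$ such that $|f_i|\leq1$, $\sum_i f_i=0$, no type expects a loss, and $\tau$ expects at least $1/k$. They form a compact set in the product topology, because each expectation is a finite sum. The profiles that admit an acceptable bet are the union of the projections of these countably many compact sets. So in this model strong consistency is a $G_\delta$ property, whether or not the structure branches.
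\end{remark}

\section{Examples}\label{sec:examples}

Each example has two players, Anne and Ben.

\begin{example}[The line]\label{ex:line}
Let Anne's cells be $\{\omega_1\},\{\omega_2,\omega_3\},\ldots$ and Ben's be $\{\omega_1,\omega_2\},\{\omega_3,\omega_4\},\ldots$. Any two infinite connected sets intersect, so this structure does not branch. Strictly positive beliefs determine an improper common prior $\mu$ up to a factor. They are strongly consistent if and only if
\begin{equation*}
\liminf_n\mu(\omega_n)<\infty.
\end{equation*}
Indeed, if $\mu(\omega_n)\to\infty$, then the point mass on the chain $(\omega_1,\omega_2,\ldots)$ is diffuse. Otherwise a subsequence of the sets $\Omega\setminus F_n$ is a funnel, and it captures every chain.

In the three charge examples of \citet{HP2025}, $\mu(\omega_n)$ respectively tends to zero, is constant, and tends to infinity. This explains why the first two are strongly consistent and the third is not.
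\end{example}

\begin{example}[Two lines]\label{ex:grid}
Let $\Omega=\{1,2,\ldots\}^2$, and let each player's cells be the products of two of that player's cells in Example~\ref{ex:line}. Horizontal and vertical neighbours in the grid are adjacent, and adjacent states differ by at most one in each coordinate.

This structure branches. For a bounded open interval $J\subseteq(0,\infty)$ and large $r$, the wedge $\{(u,v)\colon u\geq r,\ v/u\in J\}$ is connected. Two subintervals of $J$ with disjoint closures give, for a larger $r$, two wedges inside it that are apart. So strong consistency has witnesses on the line, but not on the product of two lines.

Now take uniform beliefs, so that $\mu=1$. Start at $(1,1)$, and move from $(u,v)$ to $(u+1,v)$ with probability $u/(u+v)$ and to $(u,v+1)$ otherwise. This is P\'olya's urn, which visits $(u,v)$ with probability $1/(u+v-1)$. Its law is diffuse. Hence the uniform line is strongly consistent, while two independent copies of it admit an acceptable bet.
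\end{example}

\begin{example}[The tree]\label{ex:tree}
There is a state $b_s$ for each finite binary string $s$, and a state $a_s$ for each non-empty one. Fix a compact set $K\subseteq\{0,1\}^\N$.
\begin{itemize}
\item Ben's cells are the sets $\{b_s,a_{s0},a_{s1}\}$, and his beliefs are uniform.
\item Anne's cells are $\{b_\emptyset\}$ and the sets $\{a_s,b_s\}$. Her belief on $(a_s,b_s)$ is $(\frac12,\frac12)$ if $[s]$ meets $K$, and $(\frac23,\frac13)$ otherwise.
\end{itemize}
Let $d(s)$ be the number of non-empty initial segments $r$ of $s$, including $s$ itself, with $[r]\cap K=\emptyset$. An improper common prior with full support is
\begin{equation*}
\mu(b_s)=\mu(a_{s0})=\mu(a_{s1})=2^{-d(s)}.
\end{equation*}
Its total mass is infinite, because $\sum_{|s|=n}\mu(b_s)\geq1$ for every $n$. The point masses of any common prior are proportional to $\mu$, so they vanish. For every $K$, therefore, the only common prior is the charge that is $0$ on finite sets and $1$ on cofinite sets.

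If $K$ is uncountable, take a non-atomic probability measure $\rho$ on $K$. Let Ben pay Anne $\rho([s])$ at $b_s$, and let Anne pay Ben $\rho([s])$ at $a_s$. The payments tend to zero. Anne expects $1$ at $b_\emptyset$, and every other type expects $0$. The bet is acceptable.

Suppose that $K$ is countable. For non-empty $s$, let $G_s$ consist of the states $a_r$ and $b_r$ with $r$ extending $s$. Then $\partial G_s=\{a_s\}$. A chain visits $a_s$ at most once, so for each chain there is a $z\in\{0,1\}^\N$ such that the chain has a tail in every $G_{z|n}$. If $z\in K$, the chain is captured by the funnel $(G_{z|n})_n$. If $z\notin K$, then $z\in[s]$ for some non-empty $s$ with $[s]\cap K=\emptyset$. Let $U_n$ be the union of the sets $G_r$ with $r$ extending $s$ by $n\geq1$ digits. Then
\begin{equation*}
\mu(\partial U_n)=2^n\cdot2^{-(d(s)+n-1)}\leq1,
\end{equation*}
so $(U_n)$ is a funnel, and it captures the chain. We have used countably many funnels, so the beliefs are strongly consistent.

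Thus the beliefs are strongly consistent if and only if $K$ is countable. By Hurewicz's theorem, strong consistency is complete coanalytic already within this family.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For finitely many players with finite cells on the finite--cofinite field of a countable set, strong consistency has witnesses exactly when the knowledge structure does not branch. On the line, where \citet{HP2025} found that common priors are insufficient, an improper prior with a growth condition is enough. On a tree or a grid their doubt is confirmed in a strong form, since no object that can be checked by a Borel test is enough.

The negative result applies to any characterisation proposed for all charge type spaces, because it would have to cover Example~\ref{ex:tree}. The criterion of Theorem~\ref{thm:criterion} and the positive half of the dichotomy use the finiteness of the cells and the choice of field. We do not know what replaces them for general fields.

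\appendix

\section{Notions and Notations}\label{app:notions}

For a finite binary string $s$, $|s|$ is its length and $[s]$ is the set of $z\in\{0,1\}^\N$ that extend it. Every string extends itself, and $z|n$ is the initial segment of $z$ of length $n$. The compact subsets of $\{0,1\}^\N$ carry the Vietoris topology, in which each set $\{K\colon K\cap[s]\neq\emptyset\}$ is clopen. Every uncountable compact set carries a non-atomic probability measure $\rho$, and by compactness $\max_{|s|=n}\rho([s])\to0$. Chains carry the product topology.

A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of its product with a Polish space. It is \emph{coanalytic} if its complement is analytic. A coanalytic set is \emph{complete} if every coanalytic subset of $\N^\N$ is its preimage under a continuous map. Such a set is not analytic. We use three results from \citet[Theorems 14.11, 18.10 and 27.5]{Kechris1995}.
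\begin{itemize}
\item \emph{Suslin.} A set that is both analytic and coanalytic is Borel.
\item \emph{Lusin--Novikov.} If $Y$ and $Y'$ are standard Borel spaces and a Borel subset of $Y\times Y'$ has a countable section over each point of $Y$, then its projection on $Y$ is Borel.
\item \emph{Hurewicz.} The countable compact subsets of $\{0,1\}^\N$ form a complete coanalytic set.
\end{itemize}

We also use three elementary results.
\begin{itemize}
\item \emph{Stiemke.} A linear subspace of $\R^m$ that contains no non-zero non-negative vector is orthogonal to a strictly positive vector.
\item \emph{K\"onig.} In an infinite connected graph with finite degrees, every vertex starts an infinite path.
\item \emph{Max-flow min-cut} \citep{FordFulkerson1962}. Let $A$ and $B$ be sets of vertices in a finite graph with vertex capacities $c\geq0$. Suppose that $c(C)\geq a$ for every vertex set $C$ that meets all paths from $A$ to $B$. Then these paths can be given non-negative weights with sum $a$ so that the paths through each vertex $v$ have total weight at most $c(v)$.
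\end{itemize}

\section{Cuts}\label{app:cuts}

Fix an improper common prior $\mu$ with full support. The first lemma is a standard passage from flows to random paths (see \citealp[Chapter 3]{LyonsPeres2016}).

\begin{lemma}\label{lem:flow}
Let $A\subseteq\Omega_\mu$ be finite, $c\colon\Omega_\mu\to[0,\infty)$, and $a>0$. Suppose that $c(C)\geq a$ for every finite $C\subseteq\Omega_\mu$ that meets all chains starting in $A$. Then there is a probability measure $\pi$ on the chains with $\pi(\omega\in\gamma)\leq c(\omega)/a$ for all $\omega\in\Omega_\mu$.
\end{lemma}

\begin{proof}
Consider the finite graph of states at distance at most $k$ from $A$ in $\Omega_\mu$, and let $B_k$ be the set of states at distance exactly $k$. Every chain from $A$ begins with a path to $B_k$ in this graph. So a set that meets all such paths has capacity at least $a$. By the max-flow min-cut theorem, there is a probability measure $\pi_k$ on these paths under which $\omega$ is visited with probability at most $c(\omega)/a$.

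These paths have more than $k$ states. For each $m$ there are finitely many paths of $m$ states that start in $A$. Pass to a subsequence along which the $\pi_k$-probability of every initial segment converges. The limits are consistent and define a probability measure $\pi$ on chains. Under $\pi$, the probability that $\omega$ is among the first $m$ states is at most $c(\omega)/a$. Let $m\to\infty$.
\end{proof}

The next lemma is the main step in Theorem~\ref{thm:criterion}.

\begin{lemma}\label{lem:gauge}
Suppose that the chains starting at $o\in\Omega_\mu$ do not form a $\sigma$-finite family. Then there are $a>0$ and $c\colon\Omega_\mu\to[0,\infty)$ such that $c/\mu$ tends to zero, and $c(C)\geq a$ for every finite $C\subseteq\Omega_\mu$ that meets all chains starting at $o$.
\end{lemma}

\begin{proof}
Call a finite or infinite set $C\subseteq\Omega_\mu$ an \emph{essential cut} if the chains from $o$ that avoid $C$ form a $\sigma$-finite family. For a weight $w\colon\Omega_\mu\to(0,\infty)$, let $m(w)$ be the infimum of $w(C)$ over all essential cuts. It is at most $w(o)$.

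\medskip

\emph{Step 1: $m(\mu)>0$.} Otherwise there are essential cuts $C_n$ with $\mu(C_n)\leq2^{-n}$. Their union $L$ has finite mass, and each state lies in only finitely many of them. A chain that meets every $C_n$ therefore visits $L$ infinitely often. By \eqref{eq:light} these chains form a $\sigma$-finite family. So do the chains from $o$ that avoid some $C_n$. This contradicts the hypothesis.

\medskip

\emph{Step 2.} Let $\lambda\mu\leq w\leq\mu$ for some $\lambda>0$. Let $w_n$ equal $w$ on $F_n\cap\Omega_\mu$ and $w/2$ elsewhere. We claim that $m(w_n)\to m(w)$.

The sequence $m(w_n)$ is non-decreasing and bounded by $m(w)$. Take any $b>\sup_n m(w_n)$, and choose essential cuts $C_n$ with $w_n(C_n)\leq b$. From now on let $n$ run along a subsequence on which the indicators of $C_n$ converge pointwise to the indicator of a set $C$. By Fatou's lemma $w(C)\leq b$. Also
\begin{equation}\label{eq:mass}
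\mu(C\cup C_n)\leq 3b/\lambda.
\end{equation}
It suffices to show that $C$ is an essential cut, since then $m(w)\leq b$. We may assume that $o\notin C$.

Let $D$ be the component of $o$ in $\Omega_\mu\setminus C$. Let $S_n$ be the component of $o$ in $D\setminus C_n$, with $S_n=\emptyset$ if $o\in C_n$. Put
\begin{equation*}
V_n=D\setminus S_n,\qquad U_n=V_n\cup\{\omega\in C\colon\omega\text{ has a neighbour in }V_n\}.
\end{equation*}
Each state of $D$ is joined to $o$ by a finite path in $D$, and this path avoids $C_n$ for large $n$. So each state lies in only finitely many $V_n$. Since degrees are finite, the same holds for the $U_n$.

Let $\omega\in V_n\setminus C_n$, and let $\omega'\in\Omega_\mu$ be a neighbour of $\omega$. If $\omega'\in C$, then $\omega'\in U_n$. Otherwise $\omega'\in D$, and $\omega'\notin S_n$ because $\omega\notin S_n$; so again $\omega'\in U_n$. Hence $\partial U_n\subseteq C\cup C_n$, and by \eqref{eq:mass} the sequence $(U_n)$ is a funnel.

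A chain from $o$ that avoids $C$ stays in $D$. If this funnel does not capture it, then it has a tail in some $S_n$. Follow a path in $S_n$ from $o$ until it first meets that tail, and continue along the tail. This gives a chain from $o$ that avoids $C_n$ and shares a tail with the original one. Each $C_n$ is essential, and capture depends only on tails. So the chains from $o$ that avoid $C$ form a $\sigma$-finite family, which proves the claim.

\medskip

\emph{Step 3.} Fix $a\in(0,m(\mu))$ and put $w^0=\mu$. By Step 2 we can choose $n_1<n_2<\cdots$ and weights $w^k$ with $m(w^k)>a$, where $w^k$ equals $w^{k-1}$ on $F_{n_k}\cap\Omega_\mu$ and $w^{k-1}/2$ elsewhere. Step 2 applies at each stage because $2^{-k}\mu\leq w^k\leq\mu$.

At each state the sequence $w^k$ is eventually constant. Let $c$ be its limit. Outside $F_{n_k}$ we have $c\leq2^{-k}\mu$, so $c/\mu$ tends to zero. A finite set $C$ that meets all chains from $o$ is an essential cut, and for large $k$ it satisfies $c(C)=w^k(C)>a$.
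\end{proof}

\section{Branching}\label{app:branching}

\begin{lemma}\label{lem:blocks}
If the knowledge structure branches, then there are pairwise disjoint finite connected sets $Q_s$, indexed by the finite binary strings, and states $x_s,y_{s0},y_{s1}\in Q_s$ with the following property. Let $W_s$ be the union of the $Q_r$ with $r$ extending $s$. Then, for every non-empty $s$, the state $y_s$ is adjacent to $x_s$, and it is the only state of $W_\emptyset\setminus W_s$ that has a neighbour in $W_s$.
\end{lemma}

\begin{proof}
Call a set \emph{splitting} if it is the set $D_\emptyset$ of some family as in Definition~\ref{def:branch}. A splitting set contains two splitting sets that are apart. It also contains a splitting set that is apart from any given finite set $F$. Indeed, it contains $2^k$ disjoint splitting sets for every $k$, and only finitely many states lie in $F$ or are adjacent to it.

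Start with a splitting set $D_\emptyset$ and any $x_\emptyset\in D_\emptyset$. Suppose that a splitting set $D_s$ and a state $x_s\in D_s$ have been chosen, as well as $y_s$ if $s$ is non-empty. Take splitting sets $E_0,E_1\subseteq D_s$ that are apart, and a finite connected set $Q\subseteq D_s$ that contains $x_s$ and meets both. For $j\in\{0,1\}$ proceed as follows.
\begin{itemize}
\item Choose a splitting set $D_{sj}\subseteq E_j$ that is apart from $Q$, and also from $\{y_s\}$ if $s$ is non-empty.
\item Follow a path in $E_j$ from $Q\cap E_j$ to $D_{sj}$, and stop at the first state that has a neighbour in $D_{sj}$. Call this state $y_{sj}$, and call that neighbour $x_{sj}$.
\end{itemize}
Let $Q_s$ be the union of $Q$ and the two stopped paths. It is a finite connected subset of $D_s$ that avoids $D_{s0}\cup D_{s1}$. Since $Q$ and $E_{1-j}$ are apart from $D_{sj}$, the only state of $Q_s$ with a neighbour in $D_{sj}$ is $y_{sj}$.

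The sets $Q_s$ are pairwise disjoint, and $W_s=W_\emptyset\cap D_s$. We show by induction on the length of a non-empty $s$ that $y_s$ is the only state of $W_\emptyset\setminus D_s$ with a neighbour in $D_s$. Let $\omega\in W_\emptyset\setminus D_{sj}$ have a neighbour in $D_{sj}$, where $s$ may be empty. If $\omega\notin D_s$, then $s$ is non-empty and $\omega=y_s$ by the induction hypothesis. This is impossible, because $\{y_s\}$ is apart from $D_{sj}$. So $\omega\in D_s$. The sets $D_{s0}$ and $D_{s1}$ are apart, so $\omega$ lies in neither of them. Hence $\omega\in Q_s$, and $\omega=y_{sj}$.
\end{proof}

\end{document}
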